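# Learning Bounded Measurable Darcy Coefficients from d+1 Solutions with Rough Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed Bayesian methods try to learn a permeability from one pressure field, while operator learning uses thousands. We ask how many are needed when the coefficient has no regularity at all. Consider $-\operatorname{div}(A\nabla u)=f$ on a bounded open subset of $\mathbb R^d$, $d\ge2$, where $A$ is any bounded measurable, symmetric, uniformly elliptic matrix field. We prove that the complete, noise-free solutions for $d+1$ explicit sources, chosen independently of $A$, determine $A$ almost everywhere. These sources are divergences of Hölder continuous fields, and no $d$ sources of that kind determine every matrix coefficient. Larger finite families of polynomials also suffice, as do, almost surely, finitely many Matérn draws of non-integer smoothness. The same solutions determine the whole solution operator, with a uniform but non-explicit modulus of continuity. On Lipschitz domains, suitable $d+1$ sources give Hölder stability for coefficients of any positive Besov smoothness. Under white noise, we deduce posterior consistency for the operator at every truth in the support of the prior, and contraction rates for the coefficient under Besov and prior mass conditions.

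**Keywords:** Bayesian Inverse Problems, Darcy Flow, Identifiability, Operator Learning, Data Inhomogeneity

## 1 Introduction

Learning a partial differential equation (PDE) means recovering its coefficients from its solutions. In porous media, the coefficient of interest is often discontinuous and anisotropic. Yu and Lan [20] propose $q$-exponential priors for unknowns with abrupt changes and apply them to inverse Darcy flow. They work with a single solution, and they contrast this with the large training sets of operator learning.

Their contraction theorem is stated in Hellinger distance, and they suggest an analogue for the inverse problem. Such a theorem concerns the distribution of the data. It says something about the coefficient only if the data determine the coefficient, and roughness is exactly where the classical identifiability theory stops. This leads to a basic question.

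> Is there a fixed finite set of sources whose solutions determine every bounded measurable coefficient? If so, how many are needed?

We show that there is, in every dimension. For matrix coefficients, and sources that are divergences of Hölder continuous fields, the smallest number is exactly $d+1$.

The idea is as follows. A rough source leaves a small-scale imprint on the solution, from which the local value of $A$ could be read. The imprint is masked by the interaction of the roughness of $A$ with the large-scale gradient of the solution. With $d+1$ solutions, that gradient can be cancelled at any given point by a linear combination. We prove that this cancellation removes the interference from all coarser scales, even when $A$ is only measurable.

**Connection to the literature** For regular scalar coefficients, identification from one solution goes back to [17, 3]. The closest work is that of Bonito, Cohen, DeVore, Petrova and Welper [7]. They prove Hölder stability from one positive source for scalar coefficients in $H^1$, and in $H^s$ with $s>1/2$ under further assumptions. They list as open the injectivity problem for measurable scalar coefficients, and stability for matrix coefficients from several sources. We answer the second question. For the first, we prove injectivity with $d+1$ sources in place of the single source they ask for.

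Results based on several source-free solutions [5, 2] require at least continuous coefficients. Boundary measurements alone do not determine bounded measurable conductivities in three dimensions [16]. The contraction theory of [1] for Darcy flow with Laplace priors assumes Besov smoothness above $d+1$.

For bounded measurable coefficients, the solution operator can be learned to accuracy $\varepsilon$ from a number of source–solution pairs that is polylogarithmic in $1/\varepsilon$ [18, 8]. Those works also give efficient algorithms, which we do not. Our number of pairs does not depend on the accuracy or on the ellipticity constants.

Reading a regular coefficient from the high-frequency response to random input is an established idea [11, 4]. Our main lemma uses the iteration of Campanato and Caffarelli [10, 9], and our treatment of polynomial sources is a dimension count in the spirit of [12]. The contributions are:

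1. Identifiability of all bounded measurable symmetric coefficients from $d+1$ solutions, with a local reconstruction. There are also versions for Matérn and polynomial sources.
2. A matching lower bound for matrix coefficients and sources in the Hölder class above.
3. Stability estimates, and their consequences for the exact posterior under white noise.

Section 2 describes the model and the sources. Section 3 states the identifiability results, and Section 4 treats stability and posterior convergence. Section 5 discusses limitations. All proofs are in the appendices.

## 2 Darcy Flow with Designed Sources

### 2.1 The Model

Let $\Omega\subset\mathbb R^d$ be bounded and open, with $d\ge2$, and let $0<\lambda<\Lambda$. Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius norm. Let $\mathbb S_0\subset\mathbb S$ consist of those with eigenvalues in $[\lambda,\Lambda]$. The class of coefficients is
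$$\mathcal A=\{A:\Omega\to\mathbb S_0\ \text{measurable}\}.$$
It contains the scalar permeabilities $e^{a}I$ with $\lambda\le e^a\le\Lambda$.

Write $L_A=-\operatorname{div}(A\nabla\,\cdot\,)$, and use the same notation for constant matrices. For $f\in H^{-1}(\Omega)$, let $S_Af\in H^1_0(\Omega)$ solve $L_Au=f$. A family of sources is a tuple $\mathbf f=(f_1,\dots,f_m)$ in $H^{-1}_{\rm loc}(\mathbb R^d)$. For $c\in\mathbb R^m$, put $f_c=\sum_ic_if_i$, and define $u_c$ from $u_1,\dots,u_m$ in the same way.

**Definition 1.** The family $\mathbf f$ is *determining* if the following holds. Whenever $A,A'\in\mathcal A$, $O\subset\Omega$ is open, and $u_1,\dots,u_m\in H^1_{\rm loc}(O)$ satisfy $L_Au_i=f_i=L_{A'}u_i$ in $O$, we have $A=A'$ almost everywhere in $O$.

The definition is local and involves no boundary condition. In particular, it makes $A\mapsto(S_Af_i)_{i\le m}$ injective on $\mathcal A$.

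### 2.2 Three Families of Sources

None of the following families depends on $\Omega$, $\lambda$ or $\Lambda$.

**(W) Weierstrass sources.** Fix $\tau\in(1,2)$. Let $\mathcal N=\{e_a+e_b:1\le a\le b\le d\}$ and $\alpha_i=1+\frac{i-1}{d+1}$. Define
$$f_i(y)=\sum_{j\ge0}2^{(2-\tau)j}\sum_{\mathbf n\in\mathcal N}\cos(2^j\alpha_i\,\mathbf n\cdot y),\qquad i=1,\dots,d+1.\tag{1}$$
Termwise integration gives $f_i=\operatorname{div}F_i$, where $F_i$ is a Weierstrass series in $C^{\tau-1}$.

**(M) Matérn sources.** Fix a non-integer $\nu>-1$ and $\kappa>0$. Take $m=\binom{d+\lfloor\nu\rfloor+2}{d}$ independent centered stationary Gaussian fields with spectral density $(\kappa^2+|\xi|^2)^{-\nu-d/2}$. For $\nu<0$ these are random distributions, and $m=d+1$.

**(P) Polynomial sources.** Take all monomials of degree at most $k$, where
$$2(k+1)(k+2)\ge(k+d+1)(k+d+2).\tag{2}$$
The choice $k=3d$ always works. One may take $k=4$ for $d=2$, and $k=6$ for $d=3$.

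### 2.3 Sources at Small Scales

A *scale* is a number $2^{-j}$ with $j\ge0$ an integer. The symbols $r,\bar r,\rho$ always denote scales. We zoom in at $x$ by setting
$$u^{x,r}=u(x+r\,\cdot),\qquad A^{x,r}=A(x+r\,\cdot),\qquad f^{x,r}=r^2f(x+r\,\cdot).$$
Then $L_Au=f$ becomes $L_{A^{x,r}}u^{x,r}=f^{x,r}$ on the unit ball $B_1$.

Let $\|\cdot\|_2$ be the norm of $L^2(B_1)$. Let $\|\cdot\|_{-1}$ be the norm dual to $\|\nabla\cdot\|_2$ on $H^1_0(B_1)$. Write $\mathcal P_\ell$ for the polynomials of degree at most $\ell$, with $\mathcal P_{-1}=\{0\}$.

Fix an integer $\ell\ge1$, a number $\mu\in(\ell,\ell+1)$, and finitely many test functions $\chi_j\in C_c^\infty(B_{1/2})$. Define
$$\phi(x,r)=\sum_i\min_{Q\in\mathcal P_{\ell-2}}\|f_i^{x,r}-Q\|_{-1},\qquad \Phi(x,r)=r^\mu+\sum_{r\le\rho\le1}(r/\rho)^\mu\phi(x,\rho),$$
$$\Gamma(x,r)=\min_{|c|=1}\ \min_{M\in\mathbb S,\,|M|=1}\ \max_j\,|\langle f_c^{x,r},L_M\chi_j\rangle|.$$
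Thus $\Phi$ bounds the sources from above at scale $r$ and coarser scales. The quantity $\Gamma$ measures how well every combination of the sources detects every matrix direction.

**Definition 2.** The family $\mathbf f$ is *rich* if there are $\ell,\mu,(\chi_j)$ as above such that $m\ge\dim\mathcal P_\ell=\binom{d+\ell}{d}$ and
$$\liminf_{r\to0}\ \Phi(x,r)/\Gamma(x,r)<\infty\qquad\text{for almost every }x.$$

**Proposition 2.1.**

(a) The family (W) is rich with $\ell=1$. More precisely, for every $\mu\in(\tau,2)$ there are test functions and a constant $C$ such that $\Phi(x,r)\le Cr^\tau$ and $\Gamma(x,r)\ge r^\tau/C$ for all $x$ and $r$.

(b) The family (M) is almost surely rich with $\ell=\lfloor\nu\rfloor+2$.

*Proof.* See Appendix A. □

## 3 Learning the Coefficient from Finitely Many Solutions

### 3.1 Identifiability

**Theorem 3.1 (Identifiability).** Every rich family is determining. In particular, the $d+1$ sources (W) are determining, and the sources (M) are determining almost surely. The sources (P) are also determining.

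*Proof.* See Appendix B. □

**Remark 1.** For (M), one event of probability one works for all coefficients simultaneously. In the plane, 6 draws from the exponential kernel suffice, as do 15 draws from the Matérn-5/2 kernel used in [20]. So do the 15 monomials of degree at most four. Only the span of the sources matters, so the polynomials can be chosen strictly positive on $\overline\Omega$.

### 3.2 Local Reconstruction

Define
$$\omega_A(x,r)=\|A^{x,r}-A(x)\|_2,\qquad N(u;x,r)=\|\nabla u^{x,r}\|_2,$$
$$E(u;x,r)=\min_{P\in\mathcal P_\ell}\|\nabla(u^{x,r}-P)\|_2.$$
By Lebesgue's theorem, $\omega_A(x,r)\to0$ for almost every $x$, but no rate is available.

Freezing the coefficient at $x$ creates an error of size $\omega_AN$. For one solution, $N$ is typically of order $r$. The signal from (1) has order $r^\tau\ll r$, so the error can overwhelm it. The next lemma shows how to reduce $N$ to the size of the signal.

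**Lemma 3.1 (Cancellation).** There are $\omega_0,C>0$, depending only on $d,\lambda,\Lambda,\ell,\mu$, with the following property. Let $r\le\bar r$, $B_{\bar r}(x)\subset\Omega$ and $|c|=1$. Let $u\in H^1(B_{\bar r}(x))$ solve $L_Au=f_c$, and suppose that $\omega_*:=\max_{r\le\rho\le\bar r}\omega_A(x,\rho)\le\omega_0$. Then
$$E(u;x,r)\le C\big[(r/\bar r)^\mu N(u;x,\bar r)+\Phi(x,r)+\omega_*^{1/d}N(u;x,r)\big].\tag{3}$$
If, in addition,
$$\int_{B_1}\nabla u^{x,r}\cdot\nabla P=0\qquad\text{for all }P\in\mathcal P_\ell,\tag{4}$$
then
$$N(u;x,r)\le C\big[(r/\bar r)^\mu N(u;x,\bar r)+\Phi(x,r)\big].\tag{5}$$

*Proof.* See Appendix B. □

Given solutions $u_i$ for a rich family, define an estimate $\hat A_r(x)$ in two steps.

1. Choose a unit vector $c$ such that $u_c$ satisfies (4). This is possible because (4) imposes $\dim\mathcal P_\ell-1<m$ linear conditions. For $\ell=1$, it says that $\nabla u_c$ has mean zero on $B_r(x)$.
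2. Let $\hat A_r(x)$ minimize over $M\in\mathbb S_0$ the residual
$$\operatorname{res}(M)=\max_{j,a,b}\big|\langle L_Mu_c^{x,r}-f_c^{x,r},\ \partial_a\partial_b\chi_j\rangle\big|.\tag{6}$$

**Proposition 3.1.** Let $\mathbf f$ be rich, let $A\in\mathcal A$, and let $u_i\in H^1_{\rm loc}(O)$ solve $L_Au_i=f_i$ on an open set $O\subset\Omega$. For almost every $x\in O$ there is $C_x<\infty$ such that, for all small $r$,
$$\Gamma(x,r)\,|\hat A_r(x)-A(x)|\le C_x\,\omega_A(x,r)\,\Phi(x,r).$$
For the sources (W), it follows that $\hat A_r(x)\to A(x)$ almost everywhere in $O$.

*Proof.* See Appendix B. □

### 3.3 The Number of Solutions

**Theorem 3.2 (Lower Bounds).** Let $A=\frac{\lambda+\Lambda}2I$ and $f_1,\dots,f_m\in H^{-1}(\Omega)$. In each of the following cases, there is $A'\in\mathcal A$, different from $A$ on a set of positive measure, with $S_{A'}f_i=S_Af_i$ for all $i$:

(a) $m\le d-1$;

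(b) $m=d$, and $f_i=\operatorname{div}F_i$ with $F_i$ locally Hölder continuous;

(c) $m<d(d+1)/2$, and $f_i\in C^\infty(\Omega)$.

*Proof.* See Appendix B. □

**Remark 2.** The class of sources in (b) contains (W) and all of $L^p(\Omega)$ for $p>d$. Within this class, the least number of sources that determines every $A\in\mathcal A$ is therefore exactly $d+1$. By (c), smooth sources cannot attain this number when $d\ge3$. Roughness is what allows $d+1$ functions to encode $d(d+1)/2$ unknown functions.

## 4 Convergence Theorem

Define the distance between the data of two coefficients by
$$\delta(A,A')=\sum_i\|S_Af_i-S_{A'}f_i\|_{L^2(\Omega)}.$$
Because of homogenization, $\delta$ cannot control $\|A-A'\|_{L^1}$ uniformly on $\mathcal A$. It does control the response to every other source.

To control the coefficient itself, let $\sigma\in(0,1/2]$ and $K>0$. Define $\mathcal A^\sigma_K$ as the set of $A\in\mathcal A$ such that
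$$\|A(\cdot+h)-A\|_{L^2(\Omega\cap(\Omega-h))}\le K|h|^\sigma\qquad\text{for all }h\in\mathbb R^d.$$
Elements of $\mathcal A$ are bounded. On Lipschitz domains, these classes therefore include bounded subsets of $B^{2\sigma}_{1,1}$, and bounded subsets of $BV$ when $\sigma=1/2$.

**Theorem 4.1 (Stability).**

(a) Let $\mathbf f$ be determining. There is a nondecreasing function $\varpi$, depending on $\mathbf f,\Omega,\lambda,\Lambda$, with $\varpi(t)\to0$ as $t\to0$, such that
$$\|S_A-S_{A'}\|_{L^2\to L^2}\le\varpi(\delta(A,A'))\qquad\text{for all }A,A'\in\mathcal A.$$

(b) Let $\Omega$ be Lipschitz, and use the sources (W) with $\tau\in(1,3/2)$. There is $C=C(\Omega,\lambda,\Lambda,\sigma,\tau,K)$ such that
$$\|A-A'\|_{L^1(\Omega)}\le C\,\delta(A,A')^{\frac{\sigma}{\sigma+\tau}}\qquad\text{for all }A,A'\in\mathcal A^\sigma_K.$$

*Proof.* See Appendix B. □

Now suppose that we observe
$$Y_i=S_{A^\dagger}f_i+n^{-1/2}\mathbb W_i,\qquad i=1,\dots,m,$$
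where the $\mathbb W_i$ are independent white noises on $L^2(\Omega)$. Let $\Pi$ be a Borel prior on $\mathcal A$ with the $L^2$ topology.

**Theorem 4.2 (Posterior Contraction).** The following limits hold in probability under $A^\dagger$ as $n\to\infty$.

(a) If $\mathbf f$ is determining and $A^\dagger$ lies in the support of $\Pi$, then for every $\varepsilon>0$,
$$\Pi\big(\|S_A-S_{A^\dagger}\|_{L^2\to L^2}>\varepsilon\mid Y\big)\to0.$$

(b) In the setting of Theorem 4.1(b), let $A^\dagger\in\mathcal A^\sigma_K$, and let $\Pi=\Pi_n$ be carried by $\mathcal A^\sigma_K$. Suppose that $n^{-1/(d+2)}\le\varepsilon_n\to0$ and $\Pi_n(\delta(A,A^\dagger)\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$. Then, for every $M_n\to\infty$,
$$\Pi_n\big(\|A-A^\dagger\|_{L^1}>M_n\varepsilon_n^{\sigma/(\sigma+\tau)}\mid Y\big)\to0.$$

*Proof.* See Appendix B. □

**Remark 3.** Take any $\mathbb S$-valued random field with full support in $L^2$, such as a nondegenerate Gaussian process or a Besov series with $q$-exponential coefficients. Clip its eigenvalues to $[\lambda,\Lambda]$. The resulting prior has support $\mathcal A$, so (a) holds at every truth in $\mathcal A$.

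## 5 Conclusion

A number of solutions that depends only on the dimension determines a bounded measurable symmetric Darcy coefficient, and with it the whole solution operator. For matrix coefficients and divergences of Hölder continuous fields, that number is $d+1$.

There are several limitations. The sources must act throughout the region where the coefficient is sought. The lower bounds use matrix perturbations, so we do not claim that $d+1$ is minimal for scalar coefficients. The modulus in Theorem 4.1(a) comes from compactness, and we have not proved that it can be taken to be a power. The rates in Section 4 are not claimed to be optimal. Finally, Theorem 4.2 concerns the exact posterior with the exact forward map, and does not cover the variational approximation of [20].

# Technical Appendices

## A Calculations

### A.1 Weierstrass Sources

For $r=2^{-j_0}$, formula (1) gives
$$f_i^{x,r}(y)=r^\tau\sum_{k\ge-j_0}2^{(2-\tau)k}\sum_{\mathbf n\in\mathcal N}\cos(2^k\alpha_i\,\mathbf n\cdot y+\vartheta_{i,k,\mathbf n}),$$
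with phases depending on $x$ and $r$. A plane wave of frequency $\xi$ has $\|\cdot\|_{-1}$ norm at most $C\min(1,|\xi|^{-1})$. Since $1<\tau<2$, summation gives $\phi(x,r)\le Cr^\tau$. Since $\mu>\tau$, also $\Phi(x,r)\le Cr^\tau$.

For the lower bound, fix $\eta\in C_c^\infty(B_{1/2})$ with $\int\eta=1$, and a large integer $k_0$. Take as test functions the real and imaginary parts of
$$\chi(y)=\eta(y)e^{-\mathrm i\zeta\cdot y},\qquad\zeta=2^{k_0}\alpha_i\mathbf n,\quad i\le d+1,\quad\mathbf n\in\mathcal N.$$
Let $|c|=|M|=1$, and write $\hat\eta(\xi)=\int\eta(y) e^{-\mathrm i\xi\cdot y}dy$. Then
$$r^{-\tau}\langle f_c^{x,r},L_M\chi\rangle=\sum_\xi b_\xi\,(\xi^\top M\xi)\,\hat\eta(\zeta-\xi).$$
The sum runs over $\xi=\pm2^k\alpha_{i'}\mathbf n'$, and $|b_\xi|=\frac12|c_{i'}|2^{(2-\tau)k}$.

The vectors in $\mathcal N$ are pairwise non-parallel, and the $\alpha_i$ are distinct points of $[1,2)$. So these frequencies are distinct, and $|\xi-\zeta|\ge C^{-1}\max(2^k,2^{k_0})$ whenever $\xi\ne\zeta$. Using $|\hat\eta(\xi)|\le C|\xi|^{-4}$, the terms with $\xi\neq\zeta$ contribute at most
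$$C\sum_{k\in\mathbb Z}2^{(4-\tau)k}\max(2^k,2^{k_0})^{-4}\le C2^{-\tau k_0}.$$

The term $\xi=\zeta$ has modulus at least $\frac12 2^{(4-\tau)k_0}|c_i|\,|\mathbf n^\top M\mathbf n|$. The values $\mathbf n^\top M\mathbf n$, $\mathbf n\in\mathcal N$, determine $M$. Hence some pair $(i,\mathbf n)$ has $|c_i|\,|\mathbf n^\top M\mathbf n|\ge1/C$. Taking $k_0$ large proves $\Gamma(x,r)\ge r^\tau/C$. Finally, $m=d+1=\dim\mathcal P_1$. This proves Proposition 2.1(a). □

### A.2 Matérn Sources

Put $\tau=\nu+2\in(\ell,\ell+1)$, and fix $\mu\in(\tau,\ell+1)$. The field $r^{-\tau}f_i^{x,r}$ has spectral density
$$(\kappa^2r^2+|\xi|^2)^{-\nu-d/2}\le|\xi|^{-2\nu-d}.\tag{7}$$
The bound on plane waves from A.1 and the condition $\nu>-1$ give $f_i\in H^{-1}_{\rm loc}$ almost surely.

*Upper bound.* By the same bound and Taylor expansion, the $\|\cdot\|_{-1}$ distance from $e^{\mathrm i\xi\cdot y}$ to the complex polynomials of degree at most $\ell-2$ is at most $C\min(|\xi|^{\ell-1},|\xi|^{-1})$. Distance to a subspace of a Hilbert space is the norm of a linear projection. The spectral representation therefore yields
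$$\mathbb E\,\phi(x,r)^2\le Cr^{2\tau}\int|\xi|^{-2\nu-d}\min(|\xi|^{2\ell-2},|\xi|^{-2})\,d\xi\le Cr^{2\tau}.$$
The integral converges because $-1<\nu<\ell-1$. Hence $\mathbb E\,\Phi(x,r)\le Cr^\tau$.

*Lower bound.* Let $J=md(d+1)/2$. Choose nonzero $\eta_1,\dots,\eta_J\in C_c^\infty(B_{1/2})$ with disjoint supports, and set $\chi_j=\partial_1^\ell\eta_j$. The functions $\partial_a\partial_b\chi_j$, for $a\le b$ and $j\le J$, are linearly independent. This follows from the disjoint supports and, for each fixed $j$, from the Fourier transform.

Let $Z_r$ be the $J\times J$ matrix with rows indexed by $j$, columns indexed by $(i,a\le b)$, and entries
$$r^{-\tau}\langle f_i^{x,r},\partial_a\partial_b\chi_j\rangle.$$
Then $r^{-\tau}\Gamma(x,r)\ge C^{-1}s_{\min}(Z_r)$, where $s_{\min}$ is the smallest singular value.

We have $|\hat\chi_j(\xi)|\le C|\xi|^\ell$. By (7) and dominated convergence, $Z_r$ converges in law to a centered Gaussian matrix whose covariance is given by the weight $|\xi|^{-2\nu-d}$. This covariance is nonsingular, by the linear independence above and the independence of the $f_i$. So the limit is almost surely invertible.

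Together, the two bounds give
$$\lim_{T\to\infty}\limsup_{r\to0}\mathbb P\big(\Phi(x,r)/\Gamma(x,r)>T\big)=0.$$
By Fatou's lemma, $\liminf_{r\to0}\Phi/\Gamma<\infty$ almost surely for each $x$. The quantities $\Phi$ and $\Gamma$ are continuous in $x$, so Fubini's theorem applies. It shows that, almost surely, this holds for almost every $x$. Since $m=\dim\mathcal P_\ell$, Proposition 2.1(b) follows. □

## B Proofs

We use Caccioppoli's inequality in the following form. If $w\in H^1(B_1)$ solves $L_Aw=g$ with $A$ taking values in $\mathbb S_0$, and $0<\theta\le1/2$, then
$$\|\nabla w\|_{L^2(B_\theta)}\le C\big(\theta^{-1}\|w\|_{L^2(B_{2\theta})}+\|g\|_{-1}\big).\tag{8}$$

### Proof of Lemma 3.1

Let $\theta\le1/4$ be a power of two, to be chosen later. Constants written $C_\theta$ may depend on $\theta$, and the others do not.

*Step 1: one change of scale.* Rescale a ball $B_\rho(x)$ to $B_1$, and write $w=u^{x,\rho}$ and $A_0=A(x)$. Abbreviate $A^{x,\rho}$, $N(u;x,\rho)$, $E(u;x,\rho)$, $\omega_A(x,\rho)$ and $\phi(x,\rho)$ by $A,N,E,\omega,\phi$. Then
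$$L_Aw=Q+g,\qquad Q\in\mathcal P_{\ell-2},\qquad\|g\|_{-1}\le\phi.$$
Since $A$ is bounded, $\|A-A_0\|_{L^{2d}(B_1)}\le C\omega^{1/d}\le C$.

Let $v\in H^1_0(B_1)$ solve
$$L_{A_0}v=g+\operatorname{div}((A-A_0)\nabla w).$$
To bound $v$, let $z\in H^1_0(B_1)$ solve $L_{A_0}z=v$. Regularity in $H^2$ and Sobolev embedding give $\|\nabla z\|_{L^{2d/(d-1)}}\le C\|v\|_2$. Testing the equation for $v$ with $z$ and applying Hölder's inequality gives
$$\|v\|_2\le C(\phi+\omega^{1/d}N).\tag{9}$$

The function $h=w-v$ solves $L_{A_0}h=Q$. Let $P\in\mathcal P_\ell$ attain the minimum in $E$, normalized so that $\int_{B_1}(w-P)=0$. Then $L_{A_0}^\ell(h-P)=0$. Interior estimates for this elliptic operator, followed by Poincaré's inequality, give
$$\|h-P\|_{C^{\ell+1}(B_{1/2})}\le C\|h-P\|_2\le C(E+\|v\|_2).$$

Let $T$ be the Taylor polynomial of $h$ of degree $\ell$ at the origin. Then $L_{A_0}T=Q$. The last estimate, with $\|\nabla P\|_2\le N$, $E\le N$ and (9), implies
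$$\|\nabla T\|_{L^\infty(B_1)}\le C(N+\phi),\qquad \|w-T\|_{L^2(B_{2\theta})}\le\|v\|_2+C\theta^{\ell+1+d/2}(E+\|v\|_2).$$
Moreover,
$$L_A(w-T)=g+\operatorname{div}((A-A_0)\nabla T).$$
Apply (8) to $w-T$, and multiply by $\theta^{1-d/2}$ to rescale $B_\theta$ to $B_1$. We obtain
$$E(u;x,\theta\rho)\le C_0\theta^{\ell+1}E+C_\theta(\phi+\omega^{1/d}N).\tag{10}$$

We also need to follow the polynomial part. Set $|P|_*=\sum_{1\le|\alpha|\le\ell}|\partial^\alpha P(0)|$. On $\mathcal P_\ell$, this seminorm is equivalent to $\|\nabla P\|_2$, and $|P|_*\le\theta^{-\ell}|P(\theta\,\cdot)|_*$.

Let $P'$ be the minimizing polynomial at scale $\theta\rho$. Modulo constants, $P'-P(\theta\,\cdot)$ is the orthogonal projection of $(w-P)(\theta\,\cdot)$ onto $\mathcal P_\ell$ for the gradient inner product. Its seminorm is therefore at most $C_\theta E$. Hence
$$|P|_*\le\theta^{-\ell}|P'|_*+C_\theta E.\tag{11}$$

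*Step 2: iteration.* We apply (10) from coarse scales to fine scales, and (11) in the opposite direction.

Let $n\ge0$ be the largest integer with $r\theta^{-n}\le\bar r$, and put $r_k=r\theta^{k-n}$ for $0\le k\le n$. Write $E_k,N_k,P_k,\phi_k$ for the quantities at scale $r_k$. Define
$$H=\max_{0\le k\le n}r_k^{-\mu}E_k.$$
Iterating (11) gives
$$|P_k|_*\le\theta^{-\ell(n-k)}|P_n|_*+C_\theta\sum_{j=k}^{n-1}\theta^{-\ell(j-k)}E_j.$$
We have $E_j\le Hr_k^\mu\theta^{\mu(j-k)}$ and $\mu>\ell$, so the sum is dominated by a geometric series. Also $|P_n|_*\le CN_n$ and $N_k\le E_k+C|P_k|_*$. Thus
$$r_k^{-\mu}N_k\le C_\theta(H+r^{-\mu}N_n).$$
Substituting this into (10) gives, for $k<n$,
$$r_{k+1}^{-\mu}E_{k+1}\le\big(C_0\theta^{\ell+1-\mu}+C_\theta\omega_*^{1/d}\big)H+C_\theta\big(r_k^{-\mu}\phi_k+\omega_*^{1/d}r^{-\mu}N_n\big).$$

Since $\mu<\ell+1$, we can choose first $\theta$ and then $\omega_0$ so that the coefficient of $H$ is at most $1/2$. It follows that
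$$H\le r_0^{-\mu}N_0+C_\theta\Big(\max_kr_k^{-\mu}\phi_k+\omega_*^{1/d}r^{-\mu}N_n\Big).$$
Now $E_n\le r^\mu H$. Also $\theta\bar r<r_0\le\bar r$, so $N_0\le C_\theta N(u;x,\bar r)$. This proves (3).

Under (4), we have $E(u;x,r)=N(u;x,r)$. After decreasing $\omega_0$, the last term in (3) can be absorbed, which gives (5). □

### Proof of Proposition 3.1

Put $w=u_c^{x,r}$ and $g=f_c^{x,r}$. Constant-coefficient operators commute. So, for $M,M'\in\mathbb S_0$,
$$\langle g,L_{M-M'}\chi_j\rangle=\langle g-L_{M'}w,L_M\chi_j\rangle-\langle g-L_Mw,L_{M'}\chi_j\rangle.$$
The functions $L_M\chi_j$ and $L_{M'}\chi_j$ are bounded linear combinations of the test functions in (6). Hence
$$\Gamma(x,r)\,|M-M'|\le C\big(\operatorname{res}(M)+\operatorname{res}(M')\big).\tag{12}$$
The identity $L_{A(x)}w-g=\operatorname{div}((A^{x,r}-A(x))\nabla w)$ gives
$$\operatorname{res}(A(x))\le C\,\omega_A(x,r)\,N(u_c;x,r).\tag{13}$$

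Let $x\in O$ be a Lebesgue point of $A$. Choose $\bar r$ with $\overline{B_{\bar r}(x)}\subset O$ and $\omega_A(x,\rho)\le\omega_0$ for all $\rho\le\bar r$. We have $N(u_c;x,\bar r)\le\sum_iN(u_i;x,\bar r)$ and $r^\mu\le\Phi(x,r)$. So (5) gives $N(u_c;x,r)\le C_x\Phi(x,r)$.

Finally, $\operatorname{res}(\hat A_r(x))\le\operatorname{res}(A(x))$. The claim follows from (12) and (13). For (W), the ratio $\Phi/\Gamma$ is bounded by Proposition 2.1(a). □

### Proof of Theorem 3.1

Let $A,A',O,u_i$ be as in Definition 1.

*Rich families.* The estimate $\hat A_r(x)$ uses only the $u_i$ and $f_i$, so it is the same for $A$ and $A'$. Proposition 3.1 gives, for almost every $x\in O$ and all small $r$,
$$|A(x)-A'(x)|\le C_x\big(\omega_A(x,r)+\omega_{A'}(x,r)\big)\frac{\Phi(x,r)}{\Gamma(x,r)}.$$
Let $r\to0$ along a sequence on which $\Phi/\Gamma$ stays bounded. We get $A(x)=A'(x)$. By Proposition 2.1, this covers (W) and (M).

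*Polynomial sources.* Take $\ell=k+2$ and $\mu=\ell+1/2$. Then $m=\dim\mathcal P_{\ell-2}$, $\phi=0$ and $\Phi=r^\mu$. Condition (2) says that $2m\ge\dim\mathcal P_\ell$.

Let $x\in O$ be a Lebesgue point of both coefficients. By equivalence of norms on polynomials, every unit vector $c$ satisfies
$$N(u_c;x,r)\ge\Lambda^{-1}\|f_c^{x,r}\|_{-1}\ge r^\ell/C_x.$$
Divide (3) by $N(u_c;x,r)$, let $r\to0$, and then let $\bar r\to0$. Since $\mu>\ell$, we obtain
$$\sup_{|c|=1}\frac{E(u_c;x,r)}{N(u_c;x,r)}\longrightarrow0.\tag{14}$$

The gradients $\nabla u_c^{x,r}$ form an $m$-dimensional subspace of $L^2(B_1;\mathbb R^d)$. Choose an orthonormal basis of it for each $r$. By (14), along a subsequence these bases converge strongly to an orthonormal family $\nabla P_1,\dots,\nabla P_m$, with $P_j\in\mathcal P_\ell$.

Every basis element $\nabla w$ satisfies $\operatorname{div}((A-A')^{x,r}\nabla w)=0$. Also $(A-A')^{x,r}$ converges in $L^2(B_1)$ to $M=A(x)-A'(x)$. Hence $L_MP_j=0$ for all $j$.

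Suppose that $M\ne0$. Then $L_M:\mathcal P_\ell\to\mathcal P_{\ell-2}$ is onto. Indeed, for the inner product $(P,Q)\mapsto (P(\partial)Q)(0)$, its adjoint is multiplication by $-y^\top My$, which is injective. So the kernel of $L_M$ has dimension $\dim\mathcal P_\ell-m\le m$. But it contains the $m+1$ independent polynomials $1,P_1,\dots,P_m$. This contradiction shows that $M=0$. □

### Proof of Theorem 3.2

Let $u_i=S_Af_i$. It suffices to find a nonzero bounded symmetric field $R$ with $\operatorname{div}(R\nabla u_i)=0$ for all $i$. Then $A'=A+tR$ works for small $t\neq0$.

(a) Choose a measurable unit vector field $\mathbf v$ that is orthogonal to every $\nabla u_i$, and take $R=\mathbf v\mathbf v^\top$.

(b) By Schauder estimates, $U=(u_1,\dots,u_d)$ is $C^1$ in $\Omega$. If $\det DU\equiv0$, use the construction in (a). Otherwise $U$ is a $C^1$ diffeomorphism from some ball $O\subset\Omega$ onto an open set.

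Take a nonzero $\psi\in C_c^\infty(U(O))$, and put $G=(\Delta\psi)I-\nabla^2\psi$. This symmetric field has divergence-free columns. It is nonzero because its trace is $(d-1)\Delta\psi$. Define
$$R=|\det DU|\,(DU)^{-1}(G\circ U)(DU)^{-\top}\quad\text{on }O,$$
and $R=0$ elsewhere. Then $R$ is continuous with compact support. For $\varphi\in C_c^\infty(\Omega)$, a change of variables gives
$$\int_\Omega R\nabla u_i\cdot\nabla\varphi=\int_{U(O)}Ge_i\cdot\nabla(\varphi\circ U^{-1})=0.$$

(c) We use Gromov's algebraic device for underdetermined systems [14, §2.3.8]. The $u_i$ are smooth, so $\mathcal LR=(\operatorname{div}(R\nabla u_i))_{i\le m}$ is a first-order operator with smooth coefficients. Let $\mathcal L^*$ be its formal adjoint.

We look for a differential operator $\mathcal Q$ of order at most $p$, from symmetric fields to scalars, with $\mathcal Q\mathcal L^*=0$. No derivative falls on the coefficients of $\mathcal Q$. At each point, the requirement is therefore a homogeneous linear system with
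$$m\binom{p+1+d}{d}\ \text{equations and}\quad\frac{d(d+1)}2\binom{p+d}{d}\ \text{unknowns}.$$
For large $p$, there are more unknowns than equations. On a small ball where the system has maximal rank, it has a smooth nowhere-zero solution.

Then $\mathcal L\mathcal Q^*=0$ and $\mathcal Q^*\neq0$ on that ball. Take $R=\mathcal Q^*\varphi\ne0$ for a suitable test function $\varphi$ supported there. □

### Proof of Theorem 4.1

(a) We use Spagnolo's compactness theorem [19, 15]. It states that every sequence in $\mathcal A$ has a subsequence $A_n$, and a limit $A\in\mathcal A$, such that $S_{A_n}g\rightharpoonup S_Ag$ in $H^1_0(\Omega)$ for every $g\in H^{-1}(\Omega)$.

The embeddings $H^1_0\subset L^2\subset H^{-1}$ are compact, and the operators $S_{A_n}:H^{-1}\to H^1_0$ are uniformly bounded. So this convergence implies both $\delta(A_n,A)\to0$ and $\|S_{A_n}-S_A\|_{L^2\to L^2}\to0$.

Define $\varpi(t)$ as the supremum of $\|S_A-S_{A'}\|_{L^2\to L^2}$ over pairs with $\delta(A,A')\le t$. Suppose that $\varpi(t)$ does not tend to zero. Then there are pairs with $\delta(A_n,A_n')\to0$ and $\|S_{A_n}-S_{A_n'}\|_{L^2\to L^2}\ge\varepsilon>0$. Their subsequential limits satisfy $\delta(A,A')=0$ and $S_A\ne S_{A'}$. This is impossible for a determining family.

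(b) Take $\ell=1$ and $\mu=2\tau-1\in(\tau,2)$. Fix a scale $\bar r$, and put $r=\bar r^2$. Let $\Omega_\rho$ be the set of points of $\Omega$ at distance greater than $\rho$ from $\partial\Omega$. By Fubini's theorem,
$$\int_{\Omega_\rho}\big(\omega_A(x,\rho)^2+\omega_{A'}(x,\rho)^2\big)\,dx\le C\rho^{2\sigma}.\tag{15}$$
Let $\Omega_*$ consist of the points $x\in\Omega_{\bar r}$ with $\omega_A(x,\rho)\le\omega_0$ for all $\rho\le\bar r$. Chebyshev's inequality, a sum over scales and the Lipschitz assumption give
$$|\Omega\setminus\Omega_*|\le C(\bar r+\bar r^{2\sigma})\le Cr^\sigma.\tag{16}$$

Write $u_i=S_Af_i$ and $u_i'=S_{A'}f_i$. Define
$$V(x)=1+\bar r^{-1}\sum_iN(u_i;x,\bar r),\qquad D(x)=\sum_i\|(u_i-u_i')^{x,r}\|_2.$$
Fubini's theorem and the energy bound give $\|V\|_{L^2(\Omega_*)}\le C$ and $\|D\|_{L^2(\Omega_*)}\le C\delta(A,A')$.

For $x\in\Omega_*$, choose a unit vector $c$ such that $u_c$ satisfies (4). Put $w=u_c^{x,r}$ and $w'=(u_c')^{x,r}$. Since $(r/\bar r)^\mu\bar r=r^\tau$, estimate (5) gives
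$$\|\nabla w\|_2\le Cr^\tau V(x).$$
Also $\|f_c^{x,r}\|_{-1}\le\Lambda\|\nabla w\|_2$. Apply (8) to $w'$ minus the mean of $w$, and use Poincaré's inequality. This yields
$$\|\nabla w'\|_{L^2(B_{1/2})}\le C\big(D(x)+r^\tau V(x)\big).$$

In the residual (6) at $M=A'(x)$, replacing $w$ by $w'$ costs at most $CD(x)$, because all derivatives can be moved onto the test function. The argument for (13), applied on $B_{1/2}$, then gives
$$\operatorname{res}(A'(x))\le C\big(D(x)+\omega_{A'}(x,r)\,r^\tau V(x)\big).$$
Combining this with (12), (13) and $\Gamma\ge r^\tau/C$, we obtain
$$|A(x)-A'(x)|\le C\big(\omega_A(x,r)+\omega_{A'}(x,r)\big)V(x)+Cr^{-\tau}D(x).$$

Integrate over $\Omega_*$ using the Cauchy–Schwarz inequality and (15), and use (16) on the complement. The result is
$$\|A-A'\|_{L^1(\Omega)}\le C\big(r^\sigma+r^{-\tau}\delta(A,A')\big)$$
for every $r=4^{-j}$, $j\ge0$. The distance $\delta$ is bounded on $\mathcal A\times\mathcal A$, so we may take $r$ comparable to $\delta(A,A')^{1/(\sigma+\tau)}$. If $\delta(A,A')=0$, let $r\to0$. □

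### Proof of Theorem 4.2

We use the contraction theorem for white noise in a separable Hilbert space [13, Theorem 8.31], in the following form. Suppose that $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. Suppose that the parameter set is covered by $e^{Cn\varepsilon_n^2}$ balls of radius $\varepsilon_n$, and that the ball of that radius around the truth has prior mass at least $e^{-Cn\varepsilon_n^2}$. Then, for every $M_n\to\infty$, the posterior mass outside radius $M_n\varepsilon_n$ tends to zero in probability.

Apply this to the parameter $(S_Af_i)_{i\le m}\in L^2(\Omega)^m$, whose distance is equivalent to $\delta$. These parameters lie in a bounded subset of $H^1_0(\Omega)^m$. By [6], that set has metric entropy at most $C\varepsilon^{-d}$ in $L^2$. So the covering condition holds whenever $\varepsilon_n\ge n^{-1/(d+2)}$. Part (b) now follows from Theorem 4.1(b).

For (a), note that
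$$\|\nabla(S_Af_i-S_{A^\dagger}f_i)\|_{L^2(\Omega)}\le\lambda^{-1}\|(A-A^\dagger)\nabla S_{A^\dagger}f_i\|_{L^2(\Omega)}.$$
By dominated convergence, $\delta(A,A^\dagger)\to0$ as $A\to A^\dagger$ in $L^2$ within $\mathcal A$. Every $\delta$-ball around $A^\dagger$ therefore has positive prior mass. The mass condition then holds for some $\varepsilon_n\ge n^{-1/(d+2)}$ that tends to zero slowly enough. So the posterior is consistent for $\delta$, and Theorem 4.1(a) completes the proof. □
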